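\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\argmin}{\mathop{\rm argmin}\limits}
\newcommand{\E}{{\bf E}}
\newcommand{\PP}{{\bf P}}
\newcommand{\one}{{\bf 1}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf THE BEST CONSTANT IN ORACLE INEQUALITIES FOR A\\ CONVOLUTION EQUATION WITH POWER-TAILED ERRORS.}

\vspace{3mm}
{\bf Cut-offs up to a fixed fraction of the sample size.}

\vspace{4mm}
{\sc Abstract.}
\end{center}

A periodic convolution equation with singular values asymptotic to $k^{-\theta}$ is observed at an odd number $n$ of equidistant points. The errors are centered and i.i.d., with known variance $\sigma^2$ and a density of order $|x|^{-q-1}$ at infinity, $2<q<4\theta+4$. We compare arbitrary estimators with the best projection estimator that uses at most $\alpha n$ coefficients, $0<\alpha<1$, uniformly over trigonometric polynomials of degree less than $n/2$. The infimum of the leading constants for which an oracle inequality holds with remainder $O(\sigma^2/n)$ is greater than one. It equals a concentration constant $\Lambda_m$ for exponential sums with $m$ terms, where $m$ is the largest integer less than $(4\theta+4)/q$. For leading constants strictly between $\Lambda_{j-1}$ and $\Lambda_j$, $1\le j\le m$, the best remainder has the exact order $\sigma^2n^{2\theta+1-jq/2}$.

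\section{Statement of the problem.}

Suppose that a periodic function $f$ on $[0,1]$ is to be recovered from the data
\[
y_i=g(t_i)+\sigma\epsilon_i,\qquad g=R*f,\qquad t_i=i/n,\quad i=1,\dots,n. \tag{1}
\]
The kernel $R$ and the number $\sigma>0$ are known. The errors $\epsilon_i$ are independent, with mean zero and variance one. The risk of an estimator $h$ is $V(h,f)=\E\|h-f\|^2$, where the norm is that of $L_2[0,1]$.

Let $A^*(n,f)$ be the risk of the best projection estimator with at most $N^+$ Fourier coefficients. Ostrovsky and Sirota \cite[Theorem 2]{OS} state that a data-driven cut-off has risk at most $(1+o(1))A^*(n,f)$. They assume bounded fourth moments of the errors and regular decay of the spectrum of $f$. Their projection estimators are defined for cut-offs up to $n/3$, but their oracle uses a shorter range, $N^+=o(n)$. We ask how far such a statement extends to arbitrary signals, to longer ranges and to heavier tails. That is, we study the inequality
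\[
V(h,f)\le\Lambda\,A^*(n,f)+r, \tag{2}
\]
required uniformly in $f$.

For Gaussian noise, inequalities of this type with $\Lambda$ arbitrarily close to one are known; see \cite{Kn} for regression and \cite{CG}, \cite{CGPT}, \cite{Go} for inverse problems. For direct regression, sufficient moment conditions are given in \cite{Ba}, \cite{Li}, \cite{PT}. Heavy tails are treated over smoothness classes by median filtering in \cite{AH}. For inverse problems with non-Gaussian noise, convergence of the discrepancy principle is studied in \cite{HJP}, and risk minimization under heavier tails is named as a question in \cite{LW}. To our knowledge, the least possible $\Lambda$ in (2) has not been determined for heavy-tailed errors.

\vspace{2mm}
{\bf For errors with power tails and $N^+\sim\alpha n$, $0<\alpha<1$, we find when the tails force $\Lambda>1$ in (2) with $r=O(\sigma^2/n)$. In that case we find the exact infimum of the admissible $\Lambda$. The lower bound holds for all estimators, even if the law of the errors is known.}
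\vspace{2mm}

The obstruction is a cluster of $j$ neighbouring errors of size $\sqrt n$. Such a cluster appears somewhere with probability of order $n^{1-jq/2}$, and it looks like a narrow peak of $g$. An estimator that fits the peak pays in the remainder. An estimator that ignores it pays in the constant, because the oracle recovers the low-frequency part of a true peak.

\section{Notation. Assumptions.}

{\bf 1.} Throughout, $n$ is odd. Put $\phi_1=1$, $\phi_{2k}(t)=\sqrt2\cos2\pi kt$, $\phi_{2k+1}(t)=\sqrt2\sin2\pi kt$. As in \cite{OS}, the operator is taken to be diagonal in this basis, which is the case for an even kernel:
\[
g=\sum_k c(k)\phi_k,\qquad f=\sum_k w(k)c(k)\phi_k .
\]
{\sc We assume} that for some $\theta\ge0$
\[
w(k)\ne0\ \text{ for all }k,\qquad |w(k)|/k^{\theta}\to1. \tag{3}
\]

{\bf 2.} Let $\Pi_n$ be the span of $\phi_1,\dots,\phi_n$. Every vector $(g(t_i))\in\mathbb R^n$ comes from exactly one $f\in\Pi_n$, so the condition $f\in\Pi_n$ places no restriction on the mean of the data. Define
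\[
c(k,n)=\frac1n\sum_{i=1}^n y_i\phi_k(t_i),\qquad f(N,n)=\sum_{k\le N}w(k)c(k,n)\phi_k,
\]
\[
S(N)=\sum_{k\le N}w^2(k),\qquad \rho(N)=\sum_{k>N}w^2(k)c^2(k),
\]
\[
A(N)=\sigma^2S(N)/n+\rho(N),\qquad A^*(n,f)=\min_{1\le N\le N^+}A(N).
\]
For $f\in\Pi_n$ and $N\le n$, the risk of $f(N,n)$ is exactly $A(N)$. The integers $N^+=N^+(n)\ge1$ satisfy
\[
N^+/n\to\alpha\in[0,1). \tag{4}
\]
Conditions (3) and (4) are in force everywhere below.

{\bf 3.} {\sc For the upper bounds we assume} that for some $q>2$ and $B<\infty$
\[
\sup_i\PP(|\epsilon_i|>x)\le Bx^{-q},\qquad x>0. \tag{5a}
\]
Bounded moments of order $q$ imply (5a). {\sc For the lower bounds we assume in addition} that the $\epsilon_i$ have a common density $\psi$ with
\[
\psi(x)\ge B^{-1}|x|^{-q-1},\qquad |x|\ge B. \tag{5b}
\]
Student's law with $q$ degrees of freedom, scaled to variance one, satisfies both conditions.

{\bf 4.} Put
\[
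r_j=\sigma^2n^{2\theta+1-jq/2},\qquad m=\max\{j\in\mathbb Z:\ jq<4\theta+4\}.
\]
Thus $nr_j/\sigma^2\to\infty$ for $j\le m$, and $r_j\le\sigma^2/n$ for $j>m$.

The letters $C$ and $c_0$ denote positive constants that may change from line to line. They do not depend on $n$, $f$ or $\sigma$, and neither does the meaning of ``large $n$''. For vectors, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the usual norms.

\section{Concentration constants.}

Call a real sequence or vector {\it $j$-sparse} if it has at most $j$ nonzero entries. For a finitely supported $a=(a_l)_{l\in\mathbb Z}$ put $P_a(\omega)=\sum_l a_le^{{\rm i}\pi l\omega}$ and
\[
J_-(a)=\int_0^\alpha\omega^{2\theta}|P_a(\omega)|^2d\omega,\qquad
J_+(a)=\int_\alpha^1\omega^{2\theta}|P_a(\omega)|^2d\omega .
\]
Define $\Lambda_0=1$ and
\[
\Lambda_j=\Lambda_j(\alpha,\theta)=1+\sup\left\{\frac{J_-(a)}{J_+(a)}:\ a\ne0\ \text{is $j$-sparse}\right\},\qquad j\ge1. \tag{6}
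\]
In particular,
\[
\Lambda_1=\frac1{1-\alpha^{2\theta+1}} .
\]
If $\alpha=0$, all $\Lambda_j$ equal one. For $\theta=0$ and consecutive frequencies, (6) is Slepian's concentration problem \cite{Sl}. Here there is a weight, and the frequencies are free.

\vspace{2mm}
{\bf Lemma 1.} {\it Let $K,j\ge1$.

(a) There is $c_K>0$ such that $J_+(a)\ge c_K\|a\|_2^2$ for all $K$-sparse $a$. Hence $\Lambda_K<\infty$.

(b) For every $\ell_0>\Lambda_{j-1}-1$ there is $L$ with the following property. If $a$ is $K$-sparse and no $L$ consecutive integers contain $j$ points of its support, then $J_-(a)\le\ell_0J_+(a)$.

(c) If $\alpha>0$, the suprema in (6) are attained and $1=\Lambda_0<\Lambda_1<\Lambda_2<\cdots$.}
\vspace{2mm}

Part (a) is a qualitative form of the Tur\'an--Nazarov inequality \cite{Na}. We include a direct proof.

\section{Main results. Construction of the estimator.}

The least remainder in (2) for a given leading constant is
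\[
\Delta_n(\Lambda)=\inf_h\ \sup_{f\in\Pi_n}\left[V(h,f)-\Lambda A^*(n,f)\right].
\]
The infimum is over all estimators, which may depend on $\sigma$ and on the law of the errors.

\vspace{2mm}
{\bf Theorem 1.} {\it Assume (5a), (5b) and $0<\alpha<1$. Then, as $n\to\infty$,
\[
\Delta_n(\Lambda)\asymp\sigma^2n^{2\theta+1-jq/2}\quad\text{if }\ \Lambda_{j-1}<\Lambda<\Lambda_j,\ \ 1\le j\le m, \tag{7a}
\]
\[
\Delta_n(\Lambda)\le C\sigma^2/n\quad\text{if }\ \Lambda>\Lambda_m. \tag{7b}
\]
In particular, if $q<4\theta+4$, the infimum of the constants $\Lambda$ for which (2) can hold on $\Pi_n$ with $r=O(\sigma^2/n)$ is $\Lambda_m>1$.}
\vspace{2mm}

The lower bound holds in a stronger form. The price of too small a constant is paid at every signal with a moderate high-frequency part.

\vspace{2mm}
{\bf Theorem 2.} {\it Assume (5a), (5b) and $0<\alpha<1$. Let $j\ge1$ and $1\le\Lambda<\Lambda_j$. For large $n$, every estimator $h$ with
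\[
V(h,f)\le\Lambda A^*(n,f)+\sigma^2n^{2\theta}\quad\text{for all }f\in\Pi_n \tag{8}
\]
satisfies $V(h,f_0)\ge c_0r_j$ at every $f_0\in\Pi_n$ for which $\rho(N^+)\le\sigma^2n^{2\theta}$.}
\vspace{2mm}

The upper bounds are attained by a projection estimator with a random penalty. Fix $j\ge1$, a small $\eta\in(0,1/2)$ and a large $\kappa$. Let the set $G$ consist of the numbers
\[
\max\{N\le N^+:\ S(N)\le(1+\eta)^sS(1)\},\qquad s=0,1,2,\dots
\]
Measure the excess energy beyond the range of the oracle by
\[
D=\Big(\sum_{N^+<k\le n}w^2(k)\big[c^2(k,n)-\sigma^2/n\big]\Big)_+ .
\]
Put
\[
\ell=\Lambda_{j-1}-1+\eta,\qquad \lambda(N)=\min\{\ell,\ \kappa S(N)/S(n)\},
\]
\[
M=\argmin_{N\in G}\Big\{-\sum_{k\le N}w^2(k)c^2(k,n)+(2+\eta)\frac{\sigma^2S(N)}n+\lambda(N)D\Big\}, \tag{9}
\]
taking the smallest minimizer. Our estimator is $\check f=f(M,n)$.

With $\eta=0$ and without the last term, the criterion in (9) is that of unbiased risk estimation. The last term uses the fact that sparse noise cannot be confined to low frequencies, a principle familiar from signal recovery \cite{DS}. Its coefficient is chosen just large enough to cover the low-frequency energy of the outliers once, rather than twice. This is the idea of a minimal penalty \cite{BM}, and here it gives the exact constant.

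\vspace{2mm}
{\bf Theorem 3.} {\it Assume (5a) and $0\le\alpha<1$. Let $j\ge1$ and $\zeta>0$. There are $\eta$ and $\kappa$, depending only on $\zeta,j,q,\theta,\alpha$, such that for large $n$ and all $f\in\Pi_n$
\[
V(\check f,f)\le(1+\zeta)A^*(n,f)+(\Lambda_{j-1}-1)\rho(N^+)+C\,(r_j+\sigma^2/n). \tag{10}
\]
The bound is uniform over the error laws satisfying (5a) with given $q$ and $B$.}
\vspace{2mm}

Since $\rho(N^+)\le A^*(n,f)$, this is (2) with $\Lambda=\Lambda_{j-1}+\zeta$. The errors in Theorem 3 need not be symmetric or identically distributed.

\section{Four moments. Short ranges.}

Under the moment condition of \cite{OS} the answer is as follows.

\vspace{2mm}
{\bf Corollary 1.} {\it Let $\theta>0$ and $0<\alpha<1$. If $\sup_i\E\epsilon_i^4<\infty$, then every $\Lambda>\Lambda_{\lceil\theta\rceil}$ is attainable in (2), uniformly on $\Pi_n$, with $r=O(\sigma^2/n)$. There is a Student law with finite fourth moment for which no $\Lambda<\Lambda_{\lceil\theta\rceil}$ is attainable with such a remainder.}
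\vspace{2mm}

For a range $N^+=o(n)$, as in \cite{OS}, any moment above the second suffices. We state this for a fixed function outside the spaces $\Pi_n$.

\vspace{2mm}
{\bf Corollary 2.} {\it Assume (5a) and $\alpha=0$. Fix $\sigma$ and $f\in L_2$ with $\rho(N)>0$ for all $N$ and
\[
\limsup_{N\to\infty}\rho(2N)/\rho(N)<\min(1,2^{2\theta-1}).
\]
Take $g$ to be the sum of its Fourier series, which then converges absolutely. The estimator of Theorem 3 with $j=m+1$ satisfies $\limsup_n V(\check f,f)/A^*(n,f)\le1+\zeta$.}

\section{Proofs.}

Theorems 1--3 are unchanged when $y$, $f$ and $\sigma$ are multiplied by a common factor. {\sc In parts A--C we therefore take} $\sigma^2=n$.

The vectors $e_k=(\phi_k(t_i)/\sqrt n)_{i\le n}$, $k\le n$, form an orthonormal basis of $\mathbb R^n$. Put
\[
z=y/\sqrt n=\mu+\epsilon,\qquad \mu_i=g(t_i)/\sqrt n .
\]
Then $c(k,n)=e_k^\top z$, and $c(k)=e_k^\top\mu$ for $f\in\Pi_n$. Define
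\[
Q_N=\sum_{k\le N}w^2(k)e_ke_k^\top,\qquad Q_+=Q_n-Q_{N^+},
\]
\[
|x|_N^2=x^\top Q_Nx,\qquad |x|_+^2=x^\top Q_+x,
\]
and write $T=S(n)$, $S_+=T-S(N^+)$, $\rho_+=\rho(N^+)=|\mu|_+^2$. In these units
\[
A(N)=S(N)+\rho(N),\qquad \|f(N,n)-f\|^2=\rho(N)+|\epsilon|_N^2,
\]
\[
D=(|z|_+^2-S_+)_+,\qquad r_j=n^{2\theta+2-jq/2}.
\]
By (3), $S(N)\sim N^{2\theta+1}/(2\theta+1)$ and $\max_{k\le N}w^2(k)\le CS(N)/N$. The entries of $e_k$ are at most $\sqrt{2/n}$ in modulus. Hence
\[
|(Q_N)_{il}|\le\frac{2S(N)}n,\qquad \sum_l(Q_N)_{il}^2\le\frac{CS^2(N)}{nN}, \tag{11}
\]
\[
|x|_N^2\le2\|x\|_1^2S(N)/n,\qquad |x|_n^2\le Cn^{2\theta}\|x\|_2^2. \tag{12}
\]
Indices of coordinates are called sites and are read modulo $n$.

\vspace{3mm}
{\bf A. Sparse vectors; Lemma 1.}

{\bf 1.} We have $J_\pm(a)=\sum_{i,l}a_ia_l\chi_\pm(i-l)$, where $\chi_\pm(d)$ is the integral of $\omega^{2\theta}\cos\pi d\omega$ over the corresponding interval. By the Riemann--Lebesgue lemma,
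\[
\chi^*(d)=\sup_{|d'|\ge d}\big(|\chi_-(d')|+|\chi_+(d')|\big)\to0,\qquad d\to\infty .
\]
If a $K$-sparse $a$ is cut into pieces $a^{(s)}$ whose supports are at mutual distance at least $d$, then
\[
\Big|J_\pm(a)-\sum_sJ_\pm(a^{(s)})\Big|\le K\chi^*(d)\|a\|_2^2. \tag{13}
\]

We prove (a) by induction, starting from $c_1=\chi_+(0)$. Choose $d$ with $K\chi^*(d)\le c_{K-1}/2$. If the support has a gap of length at least $d$, then (13) gives $J_+(a)\ge c_{K-1}\|a\|_2^2/2$. Otherwise, after a shift, $a$ is supported in $\{1,\dots,Kd\}$. On this finite-dimensional space $J_+$ is positive definite, because a nonzero $P_a$ cannot vanish on an interval.

For (b), take $L=Kd$ and cut $a$ at all gaps of length at least $d$. Each piece lies in $L$ consecutive integers, so it is $(j-1)$-sparse. By (13),
\[
J_-(a)\le(\Lambda_{j-1}-1)J_+(a)+\Lambda_{j-1}K\chi^*(d)\|a\|_2^2 .
\]
Now apply (a) and take $d$ large.

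For (c), note that $\Lambda_1>1$ is attained. Suppose that $\Lambda_j$ is attained at $a$ and that $\Lambda_{j+1}=\Lambda_j$. The form $(\Lambda_j-1)J_+-J_-$ vanishes at $a$ and stays nonnegative when any one coordinate of $a$ is varied. So all its partial derivatives vanish at $a$. This means that the function
\[
|\omega|^{2\theta}\big[(\Lambda_j-1)\one(|\omega|>\alpha)-\one(|\omega|<\alpha)\big]P_a(\omega)
\]
has all Fourier coefficients on $[-1,1]$ equal to zero, which is impossible. Thus $\Lambda_{j+1}>\Lambda_j$.

Apply (b) with $K=j+1$, with $j+1$ in place of $j$, and with $\Lambda_j<1+\ell_0<\Lambda_{j+1}$. It shows that the supremum defining $\Lambda_{j+1}$ can be restricted to sequences supported in $\{1,\dots,L\}$. It is therefore attained, by compactness. This proves Lemma 1.

{\bf 2.} We transfer these facts to the grid. Let $d\le n/2$ be the cyclic distance between the sites $i$ and $l$. We claim that, uniformly in $i$, $l$ and $N\le n$,
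\[
n^{-2\theta}(Q_N)_{il}=\int_0^{N/n}\omega^{2\theta}\cos(\pi d\omega)\,d\omega+o(1). \tag{14}
\]
In $Q_N$, replace $w^2(2k)$ and $w^2(2k+1)$ by $(2k)^{2\theta}$, and discard the first term and an unpaired last term. By (3), this changes each entry by $o(n^{2\theta})$. The left side of (14) becomes
\[
\frac2n\sum_{1\le k\le(N-1)/2}(2k/n)^{2\theta}\cos(2\pi dk/n).
\]
For bounded $d$ this is a Riemann sum for the integral. For $1\le d\le n/2$, both the sum and the integral are $O(1/d)$, by summation and integration by parts. Here we use that the partial sums of $\cos(2\pi dk/n)$ are bounded by $1/\sin(\pi d/n)\le n/(2d)$. This proves (14).

Let $x\in\mathbb R^n$ be $K$-sparse, with $K$ fixed. Open the cycle at a longest gap of the support of $x$, and let $\tilde x$ be the resulting sequence on $\mathbb Z$. If this changes the distance between two points of the support, then both the old and the new distance are at least $n/K$. Therefore (14) gives, uniformly in $x$,
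\[
\begin{aligned}
|x|_{N^+}^2&=n^{2\theta}\big(J_-(\tilde x)+o(1)\|x\|_2^2\big),\\
|x|_+^2&=n^{2\theta}\big(J_+(\tilde x)+o(1)\|x\|_2^2\big).
\end{aligned} \tag{15}
\]
By Lemma 1(a), there is $C_0=C_0(K,\alpha,\theta)$ such that for large $n$
\[
\|x\|_1^2\le C_0\,n|x|_+^2/T. \tag{16}
\]
Let $\ell_0>\Lambda_{j-1}-1$. Lemma 1(b), applied with a slightly smaller constant, together with Lemma 1(a), gives $L$ such that for large $n$
\[
|x|_{N^+}^2\le\ell_0|x|_+^2 \tag{17}
\]
whenever no $L$ consecutive sites contain $j$ points of the support of $x$.

\vspace{3mm}
{\bf B. The lower bound; Theorem 2.}

The argument is of the constrained risk type \cite{BL}. We apply it at each of the $n$ positions of a cluster and add the results.

{\bf 1.} Put $J=J_-+J_+$. Since $\Lambda<\Lambda_j$, some sequence with support $I$, $1\le\#I\le j$, satisfies $J>\Lambda J_+$. By continuity, there are a closed cube ${\cal B}\subset\mathbb R^I$ with nonempty interior and a number $\beta\in(0,1/3)$ such that for all $a\in{\cal B}$
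\[
\min_{l\in I}|a_l|\ge\beta,\qquad J(a)\ge\beta,\qquad \Lambda J_+(a)\le(1-3\beta)J(a).
\]
Let $H\ge3/\beta$. For a site $i$ and $a\in{\cal B}$, let $x=x(i,a)$ have the entries $H\sqrt n\,a_l$ at the sites $i+l$, $l\in I$, and zeros elsewhere. Let $\mu_0$ be the mean vector of $f_0$, and let $f_x\in\Pi_n$ have the mean vector $\mu_0+x$.

By (15) and the assumption $|\mu_0|_+^2\le n^{2\theta+1}$,
\[
\|f_x-f_0\|^2=H^2n^{2\theta+1}(J(a)+o(1)),
\]
\[
A^*(n,f_x)\le S(N^+)+(|x|_++|\mu_0|_+)^2\le n^{2\theta+1}\big(H^2J_+(a)+CH+o(1)\big),
\]
where $C$ does not depend on $H$. The remainder in (8) equals $n^{2\theta+1}$. So we can fix $H$ large enough that, for large $n$ and all $i$ and $a$,
\[
V(h,f_x)\le(1-2\beta)\|f_x-f_0\|^2\le(1-\beta)^2\|f_x-f_0\|^2. \tag{18}
\]

{\bf 2.} Put $H'=1+H\max_{a\in{\cal B}}\max_l|a_l|$. Let $E_i$ be the event that all coordinates of $z-\mu_0$ are at most $H'\sqrt n$ in modulus, and that those exceeding $\sqrt n$ in modulus are exactly the ones at the sites $i+I$. For large $n$ the sets $i+I$ are distinct, so $E_1,\dots,E_n$ are disjoint.

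Under $f_x$ with $x=x(i,a)$, the event $E_i$ occurs whenever $\max_l|\epsilon_l|\le\sqrt n$. Its probability is thus at least $1-Bn^{1-q/2}$. By (18) and the triangle inequality,
\[
\big(\E_{f_x}\|h-f_0\|^2\one_{E_i}\big)^{1/2}\ge\big(\PP_{f_x}(E_i)^{1/2}-1+\beta\big)\|f_x-f_0\| .
\]
Hence, for large $n$,
\[
\E_{f_x}\|h-f_0\|^2\one_{E_i}\ge c_0n^{2\theta+1}. \tag{19}
\]

{\bf 3.} Fix $i$ and draw $a$ uniformly from ${\cal B}$. Under the resulting mixture, the coordinates of $z-\mu_0$ are independent. Outside $i+I$ they have the density $\psi$. At a site of $i+I$, the density is the convolution of $\psi$ with a uniform density on an interval of length proportional to $\sqrt n$, so it is at most $Cn^{-1/2}$.

Under $f_0$ all coordinates have the density $\psi$. On $E_i$, its value at each site of $i+I$ is at least $c_0n^{-(q+1)/2}$, by (5b). So on $E_i$ the joint density under $f_0$ is at least $c_0n^{-jq/2}$ times the mixture density. Averaging (19) over $a$ and summing over $i$, we get
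\[
V(h,f_0)\ge\sum_{i=1}^n\E_{f_0}\|h-f_0\|^2\one_{E_i}\ge c_0\,n\cdot n^{-jq/2}\cdot n^{2\theta+1}=c_0r_j .
\]
Theorem 2 is proved.

\vspace{3mm}
{\bf C. The upper bound; Theorem 3.}

We use two classical inequalities. For independent centered $X_i$ and $1\le p\le2$, the inequality of von Bahr and Esseen \cite{BE} is
\[
\E\Big|\sum X_i\Big|^p\le2\sum\E|X_i|^p .
\]
For martingale differences $X_i$ and $s\ge2$, Rosenthal's inequality \cite[Theorem 2.12]{HH} is
\[
\E\Big|\sum X_i\Big|^s\le C_s\Big[\E\Big(\sum\E(X_i^2\mid{\cal F}_{i-1})\Big)^{s/2}+\sum\E|X_i|^s\Big]. \tag{20}
\]
Fix $p$ with $1<p<\min(2,q/2)$. By (5a), $\E|\epsilon_i|^{2p}\le C$.

{\bf 1. The set $G$.} For every $N\le N^+$ there is $N'\in G$ with $N'\ge N$ and $S(N')\le(1+\eta)S(N)$. Let $N_0$ minimize $A$ on $G$ and put $A_0=A(N_0)$. Then
\[
\rho_+\le A^*(n,f)\le A_0\le(1+\eta)A^*(n,f). \tag{21}
\]
Since $S(2N)/S(N)$ is bounded, every interval $[N,2N]$ contains at most $C$ points of $G$.

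Call a nonnegative random variable $Z$ {\it negligible} if for every $\beta>0$ there is $C_\beta$ such that
\[
\E Z\le\beta A_0+C_\beta(1+r_j)
\]
for large $n$, uniformly in $f\in\Pi_n$ and in the error laws satisfying (5a). Finite sums and constant multiples of negligible variables are negligible.

{\bf 2. Three negligible terms.} Put $X(N)=\mu^\top(Q_N-Q_{N_0})\epsilon$ and
\[
Z_1=\big||\epsilon|_{N_0}^2-S(N_0)\big|,\qquad Z_2=\lambda(N_0)|D-\rho_+|,
\]
\[
Z_3=\max_{N\in G}\big(2|X(N)|-\eta A(N)\big)_+ .
\]
We show that these are negligible for any fixed $\eta$ and $\kappa$.

Apply the inequality of von Bahr and Esseen to the diagonal part of $|\epsilon|_N^2-S(N)$. The off-diagonal part has second moment $2\sum_{i\ne l}(Q_N)_{il}^2$. By (11),
\[
\E\big||\epsilon|_N^2-S(N)\big|\le CS(N)\big(n^{1/p-1}+N^{-1/2}\big). \tag{22}
\]
As $S(N)N^{-1/2}\le\beta S(N)+C_\beta$, the variable $Z_1$ is negligible.

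Next,
\[
|D-\rho_+|\le\big||\epsilon|_+^2-S_+\big|+2|\mu^\top Q_+\epsilon| .
\]
By (22) for $N=n$ and $N=N^+$, the expectation of the right side is at most $o(T)+C(\rho_+T/n)^{1/2}$. Multiply by $\lambda(N_0)\le\kappa S(N_0)/T$, and use $S(N_0)\le\min(T,A_0)$ and $\rho_+\le A_0$. This gives $\E Z_2=o(1)A_0$.

Finally,
\[
\big(2|X(N)|-\eta A(N)\big)_+\le\frac{X^2(N)}{\eta A(N)} .
\]
For $N>N_0$ we have $\E X^2(N)\le C\rho(N_0)S(N)/N$. For $N<N_0$ we have $\E X^2(N)\le C\rho(N)S(N_0)/N_0$. On $G$, the number $A(N)$ is at least each of $A_0$, $S(N)$ and $\rho(N)$. Therefore
\[
\E Z_3\le C\sum_{N\in G}\frac{\min(A_0,S(N))}N+C\,\frac{S(N_0)\log(2N_0)}{N_0}\le\beta A_0+C_\beta .
\]
For the last inequality, split the sum at a large fixed $N_1$ and use $\sum_{N\in G,\,N>N_1}1/N\le C/N_1$.

{\bf 3. Splitting the noise.} Put $\nu=(q-2)/(2q+2)$ and $b=n^{1/2-\nu}$, so that $nb^{-q}=n^{-\nu}$. We fix the constants in the following order.

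\begin{itemize}
\item Choose an integer $K$ with $\nu K(1-1/p)\ge2\theta+1$.
\item Put $\ell_0=\ell-\eta/2$, and take $C_0$ and $L$ from (16) and (17).
\item Put $\kappa=40C_0/\eta$, and choose $\tau\in(0,\eta/4]$ with $(1+\tau)\ell_0<\ell$.
\item Choose a small $\delta\in(0,1)$, as required in step 6.
\end{itemize}

For large $n$ we have $b<\delta\sqrt n$. Write $\epsilon=\xi+u+v$, where
\[
\xi_i=\epsilon_i\one(|\epsilon_i|\le b)-\E\,\epsilon_i\one(|\epsilon_i|\le b),\qquad
v_i=\epsilon_i\one(|\epsilon_i|>\delta\sqrt n).
\]
The $\xi_i$ are independent and centered. By (5a),
\[
|\xi_i|\le2b,\qquad 1-Cb^{2-q}\le\E\xi_i^2\le1,\qquad |\E\,\epsilon_i\one(|\epsilon_i|\le b)|\le Cb^{1-q}.
\]
Also $\PP(v\ne0)\le Cn^{1-q/2}\to0$, so $A_0\one(v\ne0)$ is negligible.

In steps 4--6 we construct a negligible $Z_4$ such that for all $N\le N^+$
\[
(1+\tau)|\epsilon|_N^2\le(1+\eta)S(N)+\lambda(N)D\,\one(v\ne0)+Z_4. \tag{23}
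\]

{\bf 4. The bounded part.} Let $s\ge4$ and $N\le n$. Write $Q=Q_N$, $S=S(N)$ and $W=SN^{-\nu/2}$. We claim that
\[
\E|(Q\xi)_i|^s\le C(W/\sqrt n)^s,\qquad \E\big||\xi|_N^2-\E|\xi|_N^2\big|^s\le CW^s, \tag{24}
\]
with $C$ depending on $s$.

Let $U$ be the sum of $Q_{il}\xi_l$ over any fixed set of indices $l$. By (11), (20) and $\E|\xi_l|^s\le(2b)^{s-2}$,
\[
\E|U|^s\le C(S/\sqrt n)^s\big[N^{-s/2}+(b/\sqrt n)^{s-2}\big]\le C(W/\sqrt n)^s .
\]
This contains the first bound in (24).

The off-diagonal part of $|\xi|_N^2$ is the martingale $2\sum_i\xi_iU_i$, where $U_i=\sum_{l<i}Q_{il}\xi_l$. By (20) and Minkowski's inequality, its absolute moment of order $s$ is at most
\[
C\Big(\sum_i(\E|U_i|^s)^{2/s}\Big)^{s/2}+Cn\,b^{s-2}(W/\sqrt n)^s\le CW^s .
\]
The centered diagonal part is a sum of independent terms bounded by $8Sn^{-2\nu}$, with total variance at most $16S^2n^{-2\nu}$. By (20), its absolute moment of order $s$ is at most $C(Sn^{-\nu})^s\le CW^s$. This proves (24).

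Define
\[
Z_5=\max_{N\le n}\big(|\xi|_N^2-(1+\delta)S(N)\big)_+ .
\]
We have $\E|\xi|_N^2\le S(N)$, and $(x-y)_+\le|x|^s/y^{s-1}$ for $y>0$. So (24) with $s$ large gives
\[
\E Z_5\le C\sum_{N\ge1}S(N)N^{-\nu s/2}\le C .
\]

{\bf 5. A good event.} Let $F=F_1\cap F_2\cap F_3$, where

\begin{itemize}
\item $F_1$ is the event that $|\xi|_+^2\ge S_+-\delta T$ and $|(Q_N\xi)_i|\le\delta T/\sqrt n$ for all $i$ and all $N\le n$;
\item $F_2$ is the event that at most $K$ of the $|\epsilon_i|$ exceed $b$;
\item $F_3$ is the event that no $L$ consecutive sites contain $j$ points of the support of $v$.
\end{itemize}

We have $S(N)N^{-\nu/2}\le CTn^{-\nu/2}$ for $N\le n$, and $\E|\xi|_+^2\ge(1-o(1))S_+$. By (24), Markov's inequality and a union bound, $\PP(F_1^c)$ decreases faster than any power of $n$. Also $\PP(F_2^c)\le(Bn^{-\nu})^K$. H\"older's inequality, (12) and the choice of $K$ give
\[
\E|\epsilon|_n^2\one_{F_1^c\cup F_2^c}\le Cn^{2\theta+1}\PP(F_1^c\cup F_2^c)^{1-1/p}\le C .
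\]

By (5a), $\E\epsilon_i^2\one(v_i\ne0)\le Cn^{1-q/2}$ and $\PP(v_i\ne0)\le Cn^{-q/2}$. So for any set $I$ of $j$ sites, independence gives
\[
\E\|\epsilon\|_2^2\prod_{i\in I}\one(v_i\ne0)\le Cn^{1-jq/2}.
\]
At most $nL^j$ such sets lie within $L$ consecutive sites. By (12), $\E|\epsilon|_n^2\one_{F_3^c}\le Cr_j$. Thus $|\epsilon|_n^2\one_{F^c}$ is negligible.

{\bf 6. Proof of (23).} In this step the constants $C$ do not depend on $\delta$. We work on $F$, with $n$ large and $N\le N^+$.

We have $\|u\|_1\le K\delta\sqrt n+Cnb^{1-q}\le2K\delta\sqrt n$. By (12),
\[
|u|_N^2\le C\delta^2S(N),\qquad |u|_+^2\le C\delta^2T. \tag{25}
\]
The vector $v$ is $K$-sparse. By (12), (16) and (17),
\[
|v|_N^2\le\min\{\ell_0,\ 2C_0S(N)/T\}\,|v|_+^2. \tag{26}
\]
For $Q=Q_N$ and for $Q=Q_+$, the definition of $F_1$ and (16) give
\[
|v^\top Q\xi|\le2\delta T\|v\|_1/\sqrt n\le C\delta\,(T+|v|_+^2). \tag{27}
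\]

We first show that $D$ detects $v$. From
\[
|z|_+^2\ge(1-\delta)|\xi+v|_+^2-\delta^{-1}|u+\mu|_+^2,
\]
together with (25), (27) and the definition of $F_1$, we obtain
\[
D\ge(1-C\delta)|v|_+^2-C\delta T-2\rho_+/\delta .
\]
For small $\delta$ it follows that
\[
|v|_+^2\le\big[(1+C\delta)D+C\delta T+4\rho_+/\delta\big]\one(v\ne0). \tag{28}
\]

{\it Case 1: $\lambda(N)=\kappa S(N)/T$.} By (25),
\[
|\xi+u|_N^2\le(1+\delta)|\xi|_N^2+2\delta^{-1}|u|_N^2\le(1+C\delta)S(N)+2Z_5 .
\]
Also $|\epsilon|_N^2\le(1+\eta/4)|\xi+u|_N^2+(5/\eta)|v|_N^2$. By (26) and the choice of $\kappa$ and $\tau$,
\[
(1+\tau)|\epsilon|_N^2\le(1+\eta/4)^2(1+C\delta)S(N)+\tfrac12\lambda(N)|v|_+^2+8Z_5 .
\]
Insert (28), and note that $\lambda(N)T=\kappa S(N)$ and $(1+\eta/4)^2<1+\eta$. For small $\delta$ we get (23), with $8Z_5+C\delta^{-1}\rho_+\one(v\ne0)$ in place of $Z_4$.

{\it Case 2: $\lambda(N)=\ell$.} Now $T\le\kappa S(N)/\ell$. By (25)--(27),
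\[
\begin{aligned}
|\epsilon|_N^2&\le(1+\delta)|\xi+v|_N^2+2\delta^{-1}|u|_N^2\\
&\le S(N)+C\delta T+(\ell_0+C\delta)|v|_+^2+2Z_5 .
\end{aligned}
\]
Multiply by $1+\tau$ and insert (28). For small $\delta$, the coefficient of $D\one(v\ne0)$ is at most $\ell$, because $(1+\tau)\ell_0<\ell$. The terms containing $S(N)$ and $T$ add up to at most $(1+\tau+C\delta)S(N)\le(1+\eta)S(N)$. So the conclusion is the same as in Case 1.

Now fix $\delta$. Inequality (23) holds on the whole probability space with
\[
Z_4=8Z_5+C\delta^{-1}\rho_+\one(v\ne0)+2|\epsilon|_n^2\one_{F^c},
\]
and $Z_4$ is negligible by steps 3--5.

{\bf 7. Conclusion.} After adding the constant $|\mu|_n^2$, the criterion in (9) becomes
\[
A(N)+(1+\eta)S(N)-|\epsilon|_N^2+\lambda(N)D-2\mu^\top Q_N\epsilon .
\]
Put $Y=(1+\eta)A_0+\ell\rho_+$. Comparing the values of the criterion at $M$ and at $N_0$ gives
\[
A(M)+(1+\eta)S(M)-|\epsilon|_M^2+\lambda(M)D\le Y+\eta A(M)+Z_1+Z_2+Z_3 .
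\]
With $Z=Z_1+Z_2+Z_3+Z_4$, inequality (23) yields
\[
(1-\eta)A(M)+\tau|\epsilon|_M^2\le Y+Z. \tag{29}
\]

The loss of $\check f$ is $\rho(M)+|\epsilon|_M^2$. If $v=0$, then by (23) and (29) it is at most
\[
(1+\eta)A(M)+Z_4\le\frac{1+\eta}{1-\eta}\,Y+CZ .
\]
If $v\ne0$, then by (29) it is at most $C(Y+Z)$. The variable $Y\one(v\ne0)$ is negligible, since $Y\le CA_0$. Therefore
\[
V(\check f,f)\le\frac{1+\eta}{1-\eta}\big[(1+\eta)A_0+(\Lambda_{j-1}-1+\eta)\rho_+\big]+\eta A_0+C(1+r_j).
\]
By (21), this gives (10) when $\eta$ is small in terms of $\zeta$ and $\Lambda_{j-1}$. Theorem 3 is proved.

\vspace{3mm}
{\bf D. Theorem 1 and the corollaries.}

{\bf 1.} We return to a general $\sigma$. The upper bound in (7a) is Theorem 3 with $\zeta=\Lambda-\Lambda_{j-1}$. The choice $j=m+1$ gives (7b).

For the lower bound in (7a), let $h$ satisfy (2) on $\Pi_n$. If $r>\sigma^2n^{2\theta}$, then $r\ge r_j$. Otherwise Theorem 2 applies with $f_0=0$ and gives
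\[
r\ge c_0r_j-\Lambda w^2(1)\sigma^2/n .
\]
The second term is $o(r_j)$, because $j\le m$. The last assertion of Theorem 1 follows from (7a), (7b), Lemma 1(c) and the monotonicity of $\Delta_n$.

{\bf 2.} Bounded fourth moments imply (5a) with $q=4$, and then $m=\lceil\theta\rceil$. Theorem 3 gives the first part of Corollary 1. For the second part, apply Theorem 1 to Student's law with $q>4$ so close to $4$ that $q\lceil\theta\rceil<4\theta+4$.

{\bf 3.} In Corollary 2 the function $f$ is fixed, and constants may depend on it. Choose $\gamma<\min(1,2^{2\theta-1})$ such that $\rho(2N)\le\gamma\rho(N)$ for large $N$. The Cauchy--Schwarz inequality on dyadic blocks shows that $\sum|c(k)|<\infty$.

Let $g_s$, $s\ge0$, be the part of the series of $g$ with $2^sn<k\le2^{s+1}n$. Each residue class modulo $n$ contains $O(2^s)$ of its frequencies. Hence
\[
\frac1n\sum_ig_s^2(t_i)\le C2^s\|g_s\|^2\le Cn^{-2\theta}(2^{1-2\theta}\gamma)^s\rho(n).
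\]
Let $f_n\in\Pi_n$ produce the same values $g(t_i)$ as $f$. Summing the square roots of these bounds gives $\|f-f_n\|^2\le C\rho(n)$. Since $n/N^+\to\infty$, we have $\rho(n)=o(\rho(N^+))$, and so $\|f-f_n\|^2=o(A^*(n,f))$. Also $nA^*(n,f)\to\infty$, because $\rho(N)>0$ for all $N$.

The data have the same law under $f$ and $f_n$, and
\[
\sqrt{V(\check f,f)}\le\sqrt{V(\check f,f_n)}+\|f-f_n\|,
\]
\[
\sqrt{A^*(n,f_n)}\le\sqrt{A^*(n,f)}+\|f-f_n\| .
\]
It remains to apply (10) to $f_n$, with $\Lambda_m=1$ and $r_{m+1}\le\sigma^2/n$.

\section{Concluding remarks.}

{\bf 1.} The lower bounds concern inequalities that are uniform in $f$. The peaks $f_x-f_0$ depend on $n$ and have norm of order $\sigma n^\theta$. Thus Theorem 2 does not contradict asymptotic statements about one fixed function, such as those of \cite{OS}. It gives the cost, at every fixed trigonometric polynomial, of making them uniform over a range $N^+\sim\alpha n$.

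{\bf 2.} Theorem 1 does not determine the order of $\Delta_n(\Lambda)$ at the points $\Lambda=\Lambda_j$ themselves. We also do not treat unknown $\sigma$, or errors with only two moments.

{\bf 3.} Example. Let $\theta=1$, $\sigma=1$ and $N^+=\lfloor n/3\rfloor$. Then $\Lambda_1=27/26$.

For Student errors with five degrees of freedom, the fourth moment is finite and $m=1$. Every constant above $27/26$ is attained on $\Pi_n$ with remainder $O(1/n)$. By Theorem 2, an estimator that attains a constant below $27/26$, even with remainder $n^2$, has risk at least $c_0\sqrt n$ at every fixed trigonometric polynomial for large $n$.

For three degrees of freedom, $m=2$. On a two-point support, both forms $J_\pm$ have the eigenvectors $(1,\pm1)$. Hence
\[
\Lambda_2=1+\max_{d\ge1,\ \pm}\frac{\chi_-(0)\pm\chi_-(d)}{\chi_+(0)\pm\chi_+(d)}=1.190\ldots
\]
The maximum is at $d=1$ with the plus sign. Indeed, for $d\ge2$ the fraction is less than $0.1$, because $|\chi_-(d)|\le1/81$, $\chi_+(0)=26/81$ and $|\chi_-(d)+\chi_+(d)|=2/(\pi d)^2$. The best remainder therefore has order $n^{3/2}$ for $1<\Lambda<27/26$, has order $1$ for $27/26<\Lambda<\Lambda_2$, and is at most $C/n$ for $\Lambda>\Lambda_2$.

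\end{document}
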